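\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,bm}
\usepackage[margin=22mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\rC}{{\rm C}}
\newcommand{\rD}{{\rm D}}
\newcommand{\fd}{\mathfrak{d}}

\title{Adapting paths against positively correlated zero-determinant strategies in discounted prisoner's dilemma games with errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A positively correlated zero-determinant (pcZD) strategy makes the two payoffs of a repeated prisoner's dilemma rise and fall together.
Miyagawa, Mamiya, and Ichinose showed that such a strategy leads an adaptive memory-1 opponent to unconditional cooperation in discounted games, provided that no errors occur and $2P<T+S<2R$.
They left errors and the range $T+S\le 2P$ open.
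Here, we treat both, for all discounted prisoner's dilemmas with $T+S<2R$.
The pcZD player misperceives either action with the same probability below $1/2$.
The memory-1 opponent receives an arbitrary finite signal, which may be correlated with these mistakes.
When the opponent makes no implementation errors, we prove that every adapting path ends in unconditional cooperation or unconditional defection, and we give an explicit necessary and sufficient condition for cooperation to be the only destination.
The condition holds whenever $T+S>2P$.
It also holds, with no lower bound on $T+S$, whenever the pcZD player cooperates in the first round.
When the opponent makes implementation errors, cooperation is the only destination at every positive error rate below $1/2$ if $T+S\ge2P$, and at sufficiently small rates if our condition holds.

\section*{Keywords}
Prisoner's dilemma, zero-determinant strategies, adapting path, observation errors, implementation errors, local optima

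\section{Introduction}
The prisoner's dilemma (PD) game describes two individuals who both gain from cooperation although each is tempted to defect.
When they meet repeatedly, one can reward or punish the other's earlier behavior, and cooperation can serve the interest of both \cite{Trivers}.
An individual who learns by small adjustments, however, may fail to discover this.
It is therefore natural to ask which strategies bring such a learner to cooperate wherever it starts.

Press and Dyson \cite{PD} found that one player of the repeated PD (RPD) game can impose a linear relationship on the two payoffs.
These zero-determinant (ZD) strategies also exist under discounting \cite{HTS,IM} and observation errors \cite{Hao,Mamiya}.
Those with a positive slope, among them Extortion \cite{PD} and Generous strategies \cite{SP}, are called positively correlated ZD (pcZD) strategies.
Confirming a conjecture of Press and Dyson, Chen and Zinger \cite{CZ} proved that all adapting paths against a pcZD strategy lead to cooperation in the undiscounted game.
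Miyagawa, Mamiya, and Ichinose \cite{MMI} obtained the discounted version.
Both theorems assume error-free play and $2P<T+S<2R$.
The case of errors was proposed in \cite{Mamiya,MMI}, and the case $T+S\le2P$ in \cite{MMI}.

The closest later work is by Mirani and McAvoy \cite{MM}, who studied undiscounted games.
They proved restrictions on the endpoints of gradient ascent against a memory-1 strategy.
They also gave numerical examples with $T+S<2P$ in which a learner facing a pcZD strategy cooperates from some initial strategies and is trapped in defection from others.
Thus, the hypothesis $T+S>2P$ cannot simply be deleted, and the problem is to determine which pcZD strategies create traps.
The theory of Markov decision processes excludes traps when the learner observes the state and visits every state \cite{AKLM}, as happens with implementation errors alone.
Neither property need hold here, and partial observation can create suboptimal local optima \cite{MuMo}.

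In this study, we solve this problem for discounted RPD games with $T+S<2R$ and a memory-1 learner who makes no implementation errors.
We allow correlated observation errors, provided that the pcZD player misperceives both actions at the same rate below $1/2$.
We show that unconditional defection is the only possible trap and that one explicit inequality decides whether it is present.
In particular, the theorem of \cite{MMI} survives these observation errors, and cooperation in the first round makes the hypothesis $T+S>2P$ unnecessary.
We also add implementation errors by the learner, at any rate below $1/2$ if $T+S\ge2P$, and at small rates if the inequality holds.

\section{Model}
Players $X$ and $Y$ choose cooperation (C) or defection (D) in rounds $r=0,1,\dots$, with discount factor $0<\delta<1$.
The states $i=1,2,3,4$ are the action pairs (C,C), (C,D), (D,C), and (D,D), with $X$'s action first.
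We write $y_i$ for $Y$'s action in state $i$.
As in \cite{MMI}, we normalize the payoffs of mutual cooperation and mutual defection to $(R,P)=(1,0)$.
The expected payoffs in the four states are then $\bm S_X=(1,S,T,0)^\top$ and $\bm S_Y=(1,T,S,0)^\top$, where
\begin{align}
S<0,\qquad T>1,\qquad \theta\equiv T+S<2. \label{eq:PD}
\end{align}
We impose no lower bound on $\theta$.
Throughout, $\hat x\equiv1-x$ and $x^+\equiv\max(x,0)$.

\vskip 1em
After a round in state $i$, player $X$ perceives a state $j$, and player $Y$ receives a signal $\omega$ from a finite set $\Omega$.
Given $i$, the pair $(j,\omega)$ is drawn independently of the past with probability $\sigma_i(j,\omega)$.
Player $X$ knows its own action and misperceives that of $Y$ with probability $\eta\in[0,1/2)$:
\begin{align}
\sum_\omega\sigma_i(i,\omega)=\hat\eta,\qquad \sum_\omega\sigma_i(i',\omega)=\eta, \label{eq:sigma}
\end{align}
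where $1'=2$, $2'=1$, $3'=4$, and $4'=3$.
Nothing else is assumed about $\sigma$.
The correlated observation errors of \cite{Hao,Mamiya} are a special case with two signals.

Player $X$ uses a memory-1 strategy $\bm p=(p_0;p_1,p_2,p_3,p_4)$.
It cooperates with probability $p_0$ in the first round and with probability $p_j$ after perceiving $j$.
These are the probabilities of the actions actually taken, so they include any implementation errors of $X$.
Its cooperation probability after the true state $i$ is $\bar p_i=\hat\eta p_i+\eta p_{i'}$.

The \emph{situation} of player $Y$ is $h=0$ in the first round.
Later it is $h=(y,\omega)$, where $y$ is the action $Y$ actually took in the last round and $\omega$ is its last signal.
Put $\mathcal H_y=\{y\}\times\Omega$.
A strategy $\bm q$ of $Y$ assigns to each situation a probability $q_h\in[0,1]$ of intending to cooperate.
The intended action is reversed with probability $\varepsilon\in[0,1/2)$.
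Given their information, the players randomize independently.
By \emph{no errors}, we mean that $\eta=\varepsilon=0$ and $\omega$ is $X$'s action.
This is the model of \cite{MMI}.

Let $\pi(p,q)=(pq,p\hat q,\hat pq,\hat p\hat q)$.
The initial distribution is $\bm v(0)=\pi(p_0,\varepsilon+(1-2\varepsilon)q_0)$, and the $i$th row of the transition matrix $M$ is
\begin{align*}
\sum_{j,\omega}\sigma_i(j,\omega)\,\pi\bigl(p_j,\ \varepsilon+(1-2\varepsilon)q_{(y_i,\omega)}\bigr).
\end{align*}
The mean distribution and the average payoffs are
\begin{align}
\bm v=(1-\delta)\bm v(0)(I-\delta M)^{-1},\qquad s_X=\bm v\bm S_X,\qquad s_Y=\bm v\bm S_Y. \label{eq:v}
\end{align}
We repeatedly use the fact that $\det(I-N)>0$ for a real matrix $N$ of spectral radius below 1.
In particular, $s_Y$ is smooth in $(\bm q,\varepsilon)$.

We define the weight $w_h$ of a situation and the mean probability $b_h$ that $X$ cooperates in it by $w_0=1-\delta$, $b_0=p_0$, and, for $h=(y,\omega)$,
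\begin{align}
w_h=\delta\sum_{i:y_i=y}\sum_jv_i\sigma_i(j,\omega),\qquad
w_hb_h=\delta\sum_{i:y_i=y}\sum_jv_i\sigma_i(j,\omega)p_j. \label{eq:wb}
\end{align}
A situation is \emph{reached} if $w_h>0$.
Terms with $w_h=0$ are read as zero.

A strategy is an \emph{unconditional cooperator} if $q_h=1$ in all situations it reaches, and an \emph{unconditional defector} if $q_h=0$ in all of them.
By induction on the rounds, two strategies that agree on the situations reached by one of them generate the same play.
Let $\mathcal R_\rC$ and $\mathcal R_\rD$ be the sets reached by $\bm q=\bm 1$ and $\bm q=\bm 0$.
The unconditional cooperators are then the strategies equal to 1 on $\mathcal R_\rC$, and the unconditional defectors are those equal to 0 on $\mathcal R_\rD$.

\vskip 1em
Let $\bm x=(1,1,0,0)^\top$ and $\bar{\bm p}=(\bar p_1,\dots,\bar p_4)^\top$.
Following \cite{Mamiya}, we call $\bm p$ a pcZD strategy if
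\begin{align}
\delta\bar{\bm p}+(1-\delta)p_0\bm 1-\bm x=\phi\bigl[(\bm S_X-\kappa\bm 1)-\chi(\bm S_Y-\kappa\bm 1)\bigr] \label{eq:ZD}
\end{align}
for some $\phi$, $\kappa$, and $\chi\ge1$.
It enforces $s_X-\kappa=\chi(s_Y-\kappa)$.
The first and fourth components give
\begin{align}
k\equiv1-\delta\bar p_1+\delta\bar p_4=\phi(\chi-1). \label{eq:k}
\end{align}
Since $k\ge1-\delta$, we have $\chi>1$ and $\phi>0$.
Equation~\eqref{eq:ZD} also gives $\delta(1-2\eta)(p_1-p_2)=\phi[1-S+\chi(T-1)]$ and $\delta(1-2\eta)(p_3-p_4)=\phi(T-\chi S)$.
Hence,
\begin{align}
p_1>p_2,\qquad p_3>p_4. \label{eq:order}
\end{align}
In particular, $\bar p_1,\bar p_3>0$ and $\bar p_2,\bar p_4<1$.
If $\varepsilon>0$, player $Y$ takes each action with probability at least $\varepsilon$ whatever $X$ does, and therefore all $v_i$ are positive.

The linear form
\begin{align*}
\ell(\bm f)=\theta f_1-f_2-f_3+(2-\theta)f_4
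\end{align*}
vanishes on $\bm 1$, $\bm S_X$, and $\bm S_Y$.
Applying it to Eq.~\eqref{eq:ZD} yields $\delta\ell(\bar{\bm p})=\theta-1$, which we also use in the forms
\begin{align}
\theta k&=1-\delta(\bar p_2+\bar p_3-2\bar p_4), \label{eq:lin1}\\
(\theta-1)k&=\delta(1-2\eta)(p_1+p_4-p_2-p_3). \label{eq:lin2}
\end{align}

\section{Result}
Player $X$ keeps a pcZD strategy fixed, while the adaptive player $Y$ raises $s_Y$.
We allow $Y$ to stop as soon as no feasible direction improves its payoff to first order.

\begin{definition}
A strategy $\bm q$ is a \emph{rest point} if
\begin{align}
q_h\frac{\partial s_Y}{\partial q_h}\ge0\quad\text{and}\quad \hat q_h\frac{\partial s_Y}{\partial q_h}\le0\quad\text{for all }h. \label{eq:rest}
\end{align}
An \emph{adapting path} is a nonempty finite or infinite sequence of strategies along which $s_Y$ strictly increases and whose last term, or limit, is a rest point.
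\end{definition}

Every local or global maximum is a rest point.
Thus, this definition includes the adapting paths of \cite{MMI}, as well as paths of a player who can make only small changes.
The destinations of adapting paths are exactly the rest points.

Our criterion is computed from the play of $\bm q=\bm 0$ with $\varepsilon=0$, for which
\begin{align*}
v_1=v_3=0,\qquad v_2=\frac{(1-\delta)p_0+\delta\bar p_4}{1-\delta\bar p_2+\delta\bar p_4},\qquad v_4=1-v_2.
\end{align*}
Let $m$ be the largest $b_h$ among the situations reached in this play.
It is the most optimistic forecast of $X$'s cooperation that a permanent defector ever has.
Define
\begin{align}
c_\omega=\sum_j\bigl[\sigma_3(j,\omega)-\theta\sigma_1(j,\omega)\bigr](p_j-m),\qquad
\Gamma=m+\theta\hat m+\delta\sum_\omega\min(c_\omega,0). \label{eq:Gamma}
\end{align}

\begin{theorem}\label{th:main}
Consider an RPD game satisfying Eq.~\eqref{eq:PD}, with $0<\delta<1$ and observations satisfying Eq.~\eqref{eq:sigma}.
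Let $X$ use a pcZD strategy.
\begin{enumerate}
\item[\rm(i)] If $\varepsilon=0$, every adapting path ends at an unconditional cooperator or an unconditional defector.
\item[\rm(ii)] If $\varepsilon=0$, all adapting paths end at unconditional cooperators if and only if $\Gamma>0$. If $\varepsilon=0$ and $\Gamma<0$, some unconditional defector is a local, but not global, maximum of $s_Y$.
\item[\rm(iii)] We have $\Gamma>0$ whenever $T+S>0$ or $p_0=1$.
\item[\rm(iv)] If $T+S\ge0$, all adapting paths end at unconditional cooperators for every $\varepsilon\in(0,1/2)$. If $T+S<0$ and $\Gamma>0$, this holds for all sufficiently small $\varepsilon>0$.
\end{enumerate}
\end{theorem}

With no errors, an unconditional cooperator must cooperate in the first round and after (C,C), and also after (D,C) unless $p_0=p_1=1$.
These are the final strategies in Theorem~1 of \cite{MMI}, which is therefore the case of no errors and $T+S>0$.

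Replacing $p_0$ by 1 preserves Eq.~\eqref{eq:ZD} with the same $\phi$ and $\chi$, and raises $\kappa$ by $(1-\delta)\hat p_0/k$.
Thus, when $\varepsilon=0$, any pcZD player can remove all traps by changing only its first move, while keeping its slope.

The criterion is simpler when there are no errors.
In that case, Extortion ($\kappa=0$) is characterized by $p_0=p_4=0$.

\begin{corollary}\label{cor:free}
Suppose that there are no errors.
Then $m=0$ for Extortion, and $m=\max(p_0,p_2,p_4)$ for every other pcZD strategy.
All adapting paths end at unconditional cooperators if and only if
\begin{align}
\Gamma_0\equiv(1-\delta)m+\delta\min(m,p_3)+(T+S)(1-m)>0. \label{eq:Gamma0}
\end{align}
\end{corollary}

\begin{corollary}\label{cor:delta}
Suppose that there are no errors, $\theta\le0$, and $\delta_c<\delta<1$, where $\delta_c=\max\bigl(\frac{T-1}{T},\frac{-S}{1-S}\bigr)$ as in \cite{MMI}.
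Extortion strategies exist, and none of them satisfies Eq.~\eqref{eq:Gamma0}.
All other pcZD strategies satisfy it if and only if
\begin{align}
\delta<\frac{(1-\theta)^2}{(1-\theta)^2-\theta}. \label{eq:dstar}
\end{align}
The right-hand side is at least $4/5$, with equality at $\theta=-1$.
\end{corollary}

We also prove convergence of the update rule simulated in \cite{MMI}, taken with exact derivatives:
\begin{align}
q_h^{n+1}=\max\left(\min\left(q_h^n+\nu\frac{\partial s_Y}{\partial q_h}(\bm q^n),1\right),0\right). \label{eq:ga}
\end{align}

\begin{corollary}\label{cor:ga}
In the setting of Theorem~\ref{th:main}, let $\varepsilon=0$ and $\nu>0$.
Suppose that there are no errors, or that $\nu\le1/\Lambda$, where $\Lambda>0$ is a Lipschitz constant of $\nabla s_Y$.
If $\Gamma>0$, Eq.~\eqref{eq:ga} stops at an unconditional cooperator after finitely many steps from every initial strategy.
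If $\Gamma<0$, it stops at an unconditional defector from a nonempty open set of initial strategies.
\end{corollary}

The proofs in \cite{CZ,MMI} rest on the nonnegativity of $\partial s_Y/\partial q_h$ for $h\ne0$.
In our model this can fail even when $T+S>0$ (Section~\ref{sec:ex}), so we use a different argument.
We first show that one affine function $A$ determines the signs of all partial derivatives.
At a rest point that uses both actions, we then compare the rounds in which $Y$ starts to cooperate with those in which it stops.
This forces $A$ to vanish between $p_2$ and $p_3$, which turns out to be incompatible with the ZD condition.
Only the unconditional defectors remain to be examined, and they give the number $\Gamma$.

\section{Proof}
We begin with the partial derivatives.
Let $\bm V=(I-\delta M)^{-1}\bm S_Y$ be the vector of $Y$'s total payoffs from the four states, and put
\begin{align*}
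A(\mu)=\mu(V_1-V_2)+\hat\mu(V_3-V_4).
\end{align*}
This is $Y$'s gain from choosing C instead of D in a round in which $X$ cooperates with probability $\mu$.
Mark the quantities of a second strategy $\bm q'$ with primes.
Substituting $\bm S_Y=(I-\delta M)\bm V$ into $s_Y'=\bm v'\bm S_Y$, we get
\begin{align}
s_Y'-s_Y&=(1-\delta)(\bm v'(0)-\bm v(0))\bm V+\delta\bm v'(M'-M)\bm V\nonumber\\
&=(1-2\varepsilon)\sum_hw_h'(q_h'-q_h)A(b_h'). \label{eq:diff}
\end{align}
This is the performance difference identity \cite{KL} for our model.
Varying one coordinate and letting $\bm q'\to\bm q$ gives
\begin{align}
\frac{\partial s_Y}{\partial q_h}=(1-2\varepsilon)w_hA(b_h). \label{eq:grad}
\end{align}
In particular, a rest point with $A>0$ on $[0,1]$ is an unconditional cooperator.

To compute $A$, define
\begin{align*}
H_i(\mu)=\delta\sum_{j,\omega}\sigma_i(j,\omega)\,q_{(y_i,\omega)}(p_j-\mu),\qquad
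K_i(\mu)=\delta\sum_{j,\omega}\sigma_i(j,\omega)\,\hat q_{(y_i,\omega)}(p_j-\mu).
\end{align*}
For $\mu\in[0,1]$, they satisfy
\begin{align}
H_i+K_i=\delta(\bar p_i-\mu),\qquad -\delta\mu\le H_i,K_i\le\delta\hat\mu. \label{eq:HK}
\end{align}
Hence, $\ell(\bm H)+\ell(\bm K)=\theta-1$, and the affine function $\fd(\mu)\equiv\mu+\theta\hat\mu-\ell(\bm H(\mu))$ has the two forms
\begin{align}
\fd(\mu)&=(\mu+H_2+H_3)+\theta(\hat\mu-H_1)-(2-\theta)H_4 \label{eq:FH}\\
&=(\hat\mu-K_2-K_3)+(2-\theta)(\mu+K_4)+\theta K_1. \label{eq:FK}
\end{align}
The determinant calculation in Appendix~\ref{app:fact} gives the following lemma, which extends the factorizations of \cite{CZ,MMI} to games with errors.

\begin{lemma}\label{lem:fact}
For every $\bm q$, the number $\lambda=(1-\delta)\phi(T-S)/\det(I-\delta M)$ is positive, and
\begin{align*}
A(\mu)=\lambda\Bigl\{(1-2\varepsilon)\fd(\mu)+\varepsilon\bigl[(3-\theta)\mu+(1+\theta)\hat\mu\bigr]\Bigr\}.
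\end{align*}
\end{lemma}

Suppose that $\bm q$ is a rest point and that $A(\mu)=a(\mu-t)$.
Summing the second inequality of Eq.~\eqref{eq:rest} over $\mathcal H_\rC$ and over $\mathcal H_\rD$, and using Eqs.~\eqref{eq:wb} and \eqref{eq:grad}, we obtain
\begin{align}
a\bigl[v_1K_1(t)+v_3K_3(t)\bigr]&\le0, \label{eq:RC}\\
a\bigl[v_2K_2(t)+v_4K_4(t)\bigr]&\le0. \label{eq:RD}
\end{align}

\vskip 1em
Second, we check that cooperation is the best response when $\varepsilon=0$, as is well known without errors \cite{PD,CZ}.
Mark the quantities of $\bm q=\bm 1$ with stars.
Because $\bm K^*=\bm 0$, we have $A^*(\mu)=\lambda^*[\hat\mu+(2-\theta)\mu]$, whose minimum $c^*$ on $[0,1]$ is positive.
For any $\bm q$, the $i$th row of $M^*$ is $(M_{i1}+M_{i2},0,M_{i3}+M_{i4},0)$.
Thus, the $i$th component of $(M^*-M)\bm V^*$ is $M_{i2}A^*(1)+M_{i4}A^*(0)\ge0$, and
\begin{align*}
\bm V^*-\bm V=\delta(I-\delta M)^{-1}(M^*-M)\bm V^*\ge\bm 0.
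\end{align*}
Moreover, Eq.~\eqref{eq:diff} gives
\begin{align*}
s_Y^*-s_Y=\sum_hw_h\hat q_hA^*(b_h)\ge c^*\sum_hw_h\hat q_h.
\end{align*}
Apply this to the strategy obtained from an unconditional cooperator by lowering one reached coordinate $q_h$ to $1-\tau$.
Dividing by $\tau$ and letting $\tau\to0$ gives $\partial s_Y/\partial q_h\ge c^*w_h$.
We have proved the following.

\begin{lemma}\label{lem:best}
Let $\varepsilon=0$.
Then $A^*>0$ on $[0,1]$, and $\bm V\le\bm V^*$ for every $\bm q$.
The global maxima of $s_Y$ are exactly the unconditional cooperators.
At each of them, $\partial s_Y/\partial q_h>0$ for all $h\in\mathcal R_\rC$.
\end{lemma}

\vskip 1em
Third, let $\varepsilon=0$ and suppose that a rest point $\bm q$ is neither an unconditional cooperator nor an unconditional defector.
We split vectors and matrices according to $Y$'s action.
Thus, $\bm v_\rC=(v_1,v_3)$, $\bm V_\rC=(V_1,V_3)^\top$, $\bm V_\rD=(V_2,V_4)^\top$, and
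\begin{align*}
M_{\rC\rC}=\begin{pmatrix}M_{11}&M_{13}\\M_{31}&M_{33}\end{pmatrix},\qquad
M_{\rC\rD}=\begin{pmatrix}M_{12}&M_{14}\\M_{32}&M_{34}\end{pmatrix},\qquad
B\equiv\delta(I-\delta M_{\rC\rC})^{-1}M_{\rC\rD}.
\end{align*}
The matrix $B$ is the discounted transition matrix from a round in which $Y$ cooperates to the next round in which it defects.
It is nonnegative, with row sums at most $\delta$.

Put $\bm\rho=\bm V_\rC^*-\bm V_\rD$.
By Lemma~\ref{lem:best}, $\bm\rho\ge\bm V_\rC^*-\bm V_\rD^*$, so both of its components are positive.
Subtracting the equations for $\bm V$ from those for $\bm V^*$ gives
$\bm V_\rC^*-\bm V_\rC=\delta M_{\rC\rC}(\bm V_\rC^*-\bm V_\rC)+\delta M_{\rC\rD}\bm\rho$.
Therefore, $\bm V_\rC^*-\bm V_\rC=B\bm\rho$ and
\begin{align}
\bm\Delta\equiv(A(1),A(0))^\top=\bm V_\rC-\bm V_\rD=(I-B)\bm\rho. \label{eq:Delta}
\end{align}
Let $\bm u=\bm v_\rC(I-\delta M_{\rC\rC})$.
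Both $\bm v_\rC$ and $\bm u$ are nonzero because $\bm q$ is not an unconditional defector.
From $\bm v=(1-\delta)\bm v(0)+\delta\bm vM$, we find
\begin{align*}
\bm u=\sum_{h\notin\mathcal H_\rC}q_hw_h\,(b_h,\hat b_h),\qquad
\bm uB=\delta\bm v_\rC M_{\rC\rD}=\sum_{h\in\mathcal H_\rC}\hat q_hw_h\,(b_h,\hat b_h).
\end{align*}
These nonnegative vectors record the rounds in which $Y$ starts and stops cooperating.
Equations~\eqref{eq:rest} and \eqref{eq:grad} imply
\begin{align}
\bm u\bm\Delta\ge0,\qquad \bm uB\bm\Delta\le0. \label{eq:inout}
\end{align}

We claim that $\bm uB\ne\bm 0$.
Otherwise, the rows of $M_{\rC\rD}$ belonging to visited states vanish, and there are two cases.
\begin{itemize}
\item If $v_3>0$, then $M_{31}=\bar p_3>0$, and so $v_1>0$. Hence, $B=0$ and $\bm\Delta=\bm\rho$. Then $A>0$ on $[0,1]$, and $\bm q$ is an unconditional cooperator.
\item If $v_3=0$, then $v_1>0$ and $M_{11}=\bar p_1=1$. The first row of $B$ vanishes, so $A(1)>0$. Equation~\eqref{eq:order} forces $\eta=0$, and thus $b_h\le\max(p_2,p_4)<1$ for reached $h\in\mathcal H_\rD$. Since $v_3=\sum_hq_hw_h\hat b_h=0$, we have $q_h=0$ in these situations. Now $\bm u\ne\bm 0$ requires $q_0>0$, and $v_3=0$ then requires $p_0=1$. Because $A(1)>0$, Eq.~\eqref{eq:rest} gives $q_0=1$. The play never leaves state 1, and $\bm q$ is again an unconditional cooperator.
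\end{itemize}
Both cases contradict our assumption, which proves the claim.

The Cayley--Hamilton theorem for the $2\times2$ matrix $B$ can be written as
$(B-(\det B)I)(I-B)=\det(I-B)\,B$.
Multiplying by $\bm u$ and $\bm\rho$ and using Eq.~\eqref{eq:Delta}, we obtain
\begin{align}
\bm uB\bm\Delta-(\det B)\,\bm u\bm\Delta=\det(I-B)\,\bm uB\bm\rho>0. \label{eq:CH}
\end{align}
By Eq.~\eqref{eq:inout}, this is possible only if $\det B<0$, that is, $M_{12}M_{34}<M_{14}M_{32}$.
In particular, $M_{14},M_{32}>0$, and the numbers $\mu_i=M_{i2}/(M_{i2}+M_{i4})$, $i=1,3$, satisfy $\mu_1<\mu_3$.
Since $\mu_i$ is a weighted mean of $p_i$ and $p_{i'}$, we have $p_2\le\mu_1<\mu_3\le p_3$.

The components of $M_{\rC\rD}\bm\Delta$ are positive multiples of $A(\mu_1)$ and $A(\mu_3)$.
They are not both positive, because $\delta\bm v_\rC M_{\rC\rD}\bm\Delta=\bm uB\bm\Delta\le0$.
If both were nonpositive, we would have $B\bm\rho=(I-B)^{-1}B\bm\Delta\le\bm 0$, contrary to $\bm uB\bm\rho>0$.
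Thus, $A$ is nonconstant and has a zero $t\in[\mu_1,\mu_3]$.
At this zero, $K_1(t)=\delta(M_{12}+M_{14})(\mu_1-t)\le0$.

We also need to know which states are visited.
Since $M_{14},M_{32}>0$, a visit to state 1 implies $v_4>0$, and a visit to state 3 implies $v_2>0$.
If $v_2v_4=0$, the set of visited states is therefore $\{1,4\}$ or $\{2,3\}$.
When $\eta>0$, player $X$ perceives every $j$ with positive probability in either case.
If some $p_j$ with $j\ge1$ were in $(0,1)$, both actions of $X$ would occur together with the same action of $Y$, which neither set allows.
By Eq.~\eqref{eq:order}, we must then have $(p_1,p_2,p_3,p_4)=(1,0,1,0)$.
We summarize these conclusions.

\begin{lemma}\label{lem:zero0}
Let $\varepsilon=0$, and let $\bm q$ be a rest point that is neither an unconditional cooperator nor an unconditional defector.
Then $A(\mu)=a(\mu-t)$ with $a\ne0$, $p_2\le t\le p_3$, and $K_1(t)\le0$.
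If $\eta>0$ and $(p_1,p_2,p_3,p_4)\ne(1,0,1,0)$, then also $v_2,v_4>0$.
\end{lemma}

\vskip 1em
Fourth, we locate the zero of $A$ when $\varepsilon>0$ and $\theta\ge0$.
Let $\bm q$ be a rest point that is not an unconditional cooperator, so that $A(0)\le0$ or $A(1)\le0$.
All $v_i$ are positive.
By Lemma~\ref{lem:fact}, $A(\mu)\le0$ implies $\fd(\mu)<0$ for $\mu\in[0,1]$.

Put $G_0=K_2(0)+K_3(0)$ and $G_1=-H_2(1)-H_3(1)$.
Because $\hat qp+q\hat p\le1$ for probabilities $p$ and $q$, we have $G_0+G_1\le2\delta<2$.
The inequalities $-\mu\hat p\le p-\mu\le\hat\mu p$ and Eqs.~\eqref{eq:FH} and \eqref{eq:FK} give
\begin{align*}
K_2+K_3\le\hat\mu G_0,\qquad H_2+H_3\ge-\mu G_1,\qquad \fd(0)\ge1-G_0,\qquad \fd(1)\ge1-G_1.
\end{align*}
\begin{itemize}
\item If $A(0)\le0$, then $G_0>1>G_1$, and so $A(1)>0$. Thus, $A=a(\mu-t)$ with $a>0$, $t\in[0,1)$, and $\fd(t)<0$. The first two terms of Eq.~\eqref{eq:FH} are nonnegative, so $H_4(t)>0$ and $t<p_3$. If $t<p_2$, then $K_1(t)\ge0$, and Eq.~\eqref{eq:RC} gives $K_3(t)\le0$. Equations~\eqref{eq:HK} and \eqref{eq:FK} would then give $\fd(t)\ge0$. Hence, $t\ge p_2$.
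\item If $A(1)\le0$, then $G_1>1>G_0$, and so $A(0)>0$. Thus, $A=a(\mu-t)$ with $a<0$, $t\in(0,1]$, and $\fd(t)<0$. The first two terms of Eq.~\eqref{eq:FK} are nonnegative, so $K_1(t)<0$ and $t>p_2$. Equation~\eqref{eq:RC} gives $K_3(t)>0$, and hence $t<p_3$.
\end{itemize}
This proves the counterpart of Lemma~\ref{lem:zero0}.

\begin{lemma}\label{lem:zero1}
Let $\varepsilon>0$ and $\theta\ge0$, and let $\bm q$ be a rest point that is not an unconditional cooperator.
Then $A(\mu)=a(\mu-t)$ with $a\ne0$ and $p_2\le t\le p_3$, and $v_2,v_4>0$.
\end{lemma}

\vskip 1em
Next, we show that the rest points described in Lemmas~\ref{lem:zero0} and \ref{lem:zero1} do not exist.
In both settings, $\fd(\mu)>0$ implies $A(\mu)>0$ for $\mu\in[0,1]$.
It is therefore enough to prove $\fd(t)>0$.
Equations~\eqref{eq:HK}--\eqref{eq:FK} supply two tests at a point $\mu\in[0,1]$:
\begin{enumerate}
\item[(P1)] If $K_2+K_3\le\delta\hat\mu$ and $\theta K_1\ge0$, then $\fd(\mu)\ge(1-\delta)[\hat\mu+(2-\theta)\mu]>0$.
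\item[(P2)] If $\theta\ge0$, $\mu>0$, $H_2+H_3\ge-\delta\mu$, and $H_4\le0$, then $\fd(\mu)\ge(1-\delta)(\mu+\theta\hat\mu)>0$.
\end{enumerate}
By Eq.~\eqref{eq:order}, we always have $K_1(p_2)\ge0$, $H_4(p_3)\le0$, and $p_3>0$.
For $p_2\le\mu\le p_3$, we also have
\begin{align}
K_2+K_3&\le\delta\bigl[\hat\eta(p_3-\mu)+\eta(p_1-\mu)^++\eta(p_4-\mu)^+\bigr]\le\delta\hat\mu&&\text{if }\theta\le1, \label{eq:B1}\\
-H_2-H_3&\le\delta\bigl[\hat\eta(\mu-p_2)+\eta(\mu-p_1)^++\eta(\mu-p_4)^+\bigr]\le\delta\mu&&\text{if }\theta\ge1. \label{eq:B2}
\end{align}
The last inequality in each line is immediate unless both positive parts are nonzero.
In that case, Eq.~\eqref{eq:lin2} gives $p_1+p_4-2\mu\le p_2+p_3-2\mu\le\hat\mu$ in the first line, and $2\mu-p_1-p_4\le2\mu-p_2-p_3\le\mu$ in the second.

We distinguish five cases, assuming in each that the earlier ones do not apply.

\medskip\noindent
\emph{Case 1: $\theta<0$.}
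We are in the setting of Lemma~\ref{lem:zero0}, so $\theta K_1(t)\ge0$.
Equation~\eqref{eq:B1} and (P1) give $\fd(t)>0$.

\medskip\noindent
\emph{Case 2: $\eta=0$.}
Here, $K_2(p_2)=0$ and $H_3(p_3)=0$.
By Eq.~\eqref{eq:HK}, (P1) applies at $p_2$ and (P2) applies at $p_3$.
Since $\fd$ is affine, $\fd(t)>0$.

\medskip\noindent
\emph{Case 3: $p_4\le t\le p_1$.}
Define
\begin{align*}
\bm K^\circ(\mu)&=\delta\bigl(\eta(p_2-\mu),\ \eta(p_1-\mu),\ \hat\eta(p_3-\mu),\ \hat\eta(p_4-\mu)\bigr)^\top,\\
\bm H^\circ(\mu)&=\delta\bigl(\hat\eta(p_1-\mu),\ \hat\eta(p_2-\mu),\ \eta(p_4-\mu),\ \eta(p_3-\mu)\bigr)^\top.
\end{align*}
These vectors satisfy Eq.~\eqref{eq:HK}.
Substituting them into Eqs.~\eqref{eq:FH} and \eqref{eq:FK} thus defines a single affine function $\fd^\circ$, for which both tests remain valid.
We have
\begin{align*}
K_2^\circ+K_3^\circ&=\delta(\eta p_1+\hat\eta p_3-\mu)\le\delta\hat\mu,&K_1^\circ(p_2)&=0,\\
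H_2^\circ+H_3^\circ&=\delta(\hat\eta p_2+\eta p_4-\mu)\ge-\delta\mu,&H_4^\circ(p_3)&=0.
\end{align*}
Hence, $\fd^\circ$ is positive at $p_2$ and $p_3$, and so at $t$.
Because $p_2,p_4\le t\le p_1,p_3$, we have $K_i(t)\ge K_i^\circ(t)$ for $i=1,4$ and $K_i(t)\le K_i^\circ(t)$ for $i=2,3$.
Equation~\eqref{eq:FK} gives $\fd(t)\ge\fd^\circ(t)>0$.

\medskip
In the remaining cases, $\eta>0$, and $t>p_1$ or $t<p_4$.
This excludes $(p_1,p_2,p_3,p_4)=(1,0,1,0)$, so $v_2,v_4>0$.

\medskip\noindent
\emph{Case 4: $0\le\theta\le1$.}
Equation~\eqref{eq:B1} and (P1) give $A(p_2)>0$, and thus $a<0$.
If $t<p_4$, then $K_4(t)\ge0$ by definition.
If $t>p_1$, then $K_2(t)\le0$, and Eq.~\eqref{eq:RD} again gives $K_4(t)\ge0$.
By Eqs.~\eqref{eq:HK}, \eqref{eq:FK}, and \eqref{eq:B1},
\begin{align*}
\fd(t)\ge(1-\delta)\hat t+(2-\theta-\theta\delta)t\ge1-\delta>0.
\end{align*}

\noindent
\emph{Case 5: $1<\theta<2$.}
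If $t\ge p_1$, then $H_1(t)\le0$, and Eqs.~\eqref{eq:HK}, \eqref{eq:FH}, and \eqref{eq:B2} give
\begin{align*}
\fd(t)\ge(1-\delta)t+[\theta-(2-\theta)\delta]\hat t>0.
\end{align*}
Otherwise, $t<p_1$ and $t<p_4<p_3$.
Equation~\eqref{eq:B2} and (P2) give $A(p_3)>0$, and thus $a>0$.
Since $K_4(t)\ge0$, Eq.~\eqref{eq:RD} gives $K_2(t)\le0$.
Using also $K_3(t)<p_3-t$ and $K_1(t)\ge-\eta t$ in Eq.~\eqref{eq:FK}, we get
\begin{align*}
\fd(t)>\hat p_3+(2-\theta)t-2\eta t=\hat p_3+(1-2\eta)t-(\theta-1)t.
\end{align*}
Now $k\ge\delta p_4\ge\delta t$, so Eq.~\eqref{eq:lin2} yields
\begin{align*}
(\theta-1)t\le(1-2\eta)\left(\frac{\delta t}{k}\,\hat p_3+\frac{\delta p_4}{k}\,t\right)\le\hat p_3+(1-2\eta)t.
\end{align*}
Hence, $\fd(t)>0$.

\medskip
Every case contradicts $A(t)=0$, and we obtain the following lemma.

\begin{lemma}\label{lem:two}
If $\varepsilon=0$, every rest point is an unconditional cooperator or an unconditional defector.
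If $\varepsilon>0$ and $\theta\ge0$, every rest point is an unconditional cooperator.
\end{lemma}

\vskip 1em
We now decide when an unconditional defector $\bm q$ can be a rest point for $\varepsilon=0$.
State 4 is visited because $\bar p_2<1$, so $H_4$ vanishes identically.
If state 2 is visited, the same is true of $H_2$.
If it is not, then $\sum_hw_hb_h=v_2=0$, so $m=0$ and $H_2(m)\ge0$.
In either case, Eq.~\eqref{eq:FH} gives
\begin{align}
\fd(m)\ge m+\theta\hat m+H_3(m)-\theta H_1(m)=m+\theta\hat m+\delta\sum_\omega q_{(\rC,\omega)}c_\omega\ge\Gamma. \label{eq:dm}
\end{align}
If $\Gamma>0$, the partial derivative is positive in a reached situation with $b_h=m$, and $\bm q$ is not a rest point.

Conversely, define $\bm q^\dagger$ by setting $q_{(\rC,\omega)}^\dagger=1$ when $c_\omega<0$ and all other coordinates to zero.
It is an unconditional defector with $H_2=H_4=0$, and its function $\fd^\dagger$ satisfies $\fd^\dagger(m)=\Gamma$.
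Furthermore, $\fd^\dagger(1)=1+H_3(1)-\theta H_1(1)$, where
\begin{align*}
H_3(1)\ge-\delta(1-\bar p_3),\qquad 0\le-H_1(1)\le\delta(1-\bar p_1)\le k.
\end{align*}
If $\theta\ge0$, this gives $\fd^\dagger(1)\ge1-\delta>0$.
If $\theta<0$, Eq.~\eqref{eq:lin1} gives
\begin{align*}
\fd^\dagger(1)\ge1-\delta+\delta\bar p_3+\theta k=(1-\delta)+(1-\delta\bar p_2)+2\delta\bar p_4>0.
\end{align*}
When $\Gamma\le0$, the function $\fd^\dagger$ is therefore increasing, and $\fd^\dagger(b_h)\le\Gamma$ for all $h\in\mathcal R_\rD$.
Thus, $\bm q^\dagger$ is a rest point.

When $\Gamma<0$, the partial derivatives for $h\in\mathcal R_\rD$ are negative throughout a small box around $\bm q^\dagger$.
Starting from any strategy in this box, we can lower these coordinates to zero without lowering $s_Y$.
The result is an unconditional defector, which has the same payoff as $\bm q^\dagger$.
Hence, $\bm q^\dagger$ is a local maximum.
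By Lemma~\ref{lem:best}, it is not a global one.

If $p_0=1$, then $m=1$ and $\Gamma=\fd^\dagger(1)>0$.
If $\theta>0$, Eqs.~\eqref{eq:HK} and \eqref{eq:FH} give $\Gamma=\fd^\dagger(m)\ge(1-\delta)(m+\theta\hat m)>0$.
Altogether, we have the following.

\begin{lemma}\label{lem:defect}
Let $\varepsilon=0$.
Some unconditional defector is a rest point if and only if $\Gamma\le0$.
If $\Gamma<0$, then $\bm q^\dagger$ is a local, but not global, maximum.
If $\theta>0$ or $p_0=1$, then $\Gamma>0$.
\end{lemma}

Lemmas~\ref{lem:two} and \ref{lem:defect} prove parts (i)--(iii) of Theorem~\ref{th:main} and the first statement of (iv).

For the second statement, let $\theta<0$ and $\Gamma>0$.
Suppose that there are positive rates $\varepsilon_n\to0$ with rest points $\bm q^n$ that are not unconditional cooperators.
After passing to a subsequence, $\bm q^n$ converges.
By continuity, its limit is a rest point for $\varepsilon=0$, and hence an unconditional cooperator.
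By Lemma~\ref{lem:best} and Eq.~\eqref{eq:rest}, for large $n$ we have $q_h^n=1$ in all situations reached by the limit when $\varepsilon=0$.
The limit visits state 1 because $\bar p_1,\bar p_3>0$.
Thus, $K_1$ vanishes identically for $\bm q^n$, and Eqs.~\eqref{eq:HK} and \eqref{eq:FK} give
\begin{align*}
\fd(\mu)\ge1-\delta-K_3(\mu)\qquad(0\le\mu\le1).
\end{align*}
For large $n$, Lemma~\ref{lem:fact} then shows that $A(\mu)>0$ at every $\mu\in[0,1]$ with $K_3(\mu)=0$.
If $K_3$ vanishes identically, $\bm q^n$ is an unconditional cooperator, contrary to our assumption.
Otherwise, $K_3(\mu)=c(\bar\mu-\mu)$ with $c>0$ and $\bar\mu\in[0,1]$, and
\begin{align*}
\sum_{h\in\mathcal H_\rC}(1-q_h^n)w_hA(b_h)=v_3\,c\,A(\bar\mu)>0,
\end{align*}
contrary to Eq.~\eqref{eq:rest}.
This completes the proof of Theorem~\ref{th:main}.
The corollaries are derived in Appendices~\ref{app:free} and \ref{app:ga}.

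\section{Numerical examples}\label{sec:ex}
We give three examples, all calculated exactly.

First, suppose that there are no errors, and take $(T,S)=(2,-3)$, $\delta=9/10$, and $\bm p=(p_0;1,2/9,1,0)$.
This is a pcZD strategy with $\phi=3/25$, $\chi=11/6$, and $\kappa=p_0$.
Here, $\Gamma_0=2m-1$, so all adapting paths end in cooperation if and only if $p_0>1/2$.
The trap can be checked directly.
At $\bm q=\bm 0$, we have $\bm V=(13/4,5/2,-3/4,0)^\top$ and $A(\mu)=\frac34(2\mu-1)$.
If $p_0<1/2$, this function is negative at $p_0$, $p_2$, and $p_4$.
Player $Y$ then stays at the payoff $p_0/4$, although cooperation would give $(3+2p_0)/5$.

Second, we show that the monotonicity used in \cite{CZ,MMI} can fail in our model when $T+S>0$.
Take $(T,S)=(22/15,-1/5)$, $\delta=16/17$, $\eta=1/4$, $\varepsilon=0$, and $\bm p=(0;1,0,1,1/2)$.
Equation~\eqref{eq:ZD} holds with $\phi=3/85$, $\chi=26$, and $\kappa=2/3$.
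Let $Y$'s signal be $\omega=j$.
Let $Y$ defect in the first round and then cooperate exactly when the two last actions agreed.
Equation~\eqref{eq:FK} gives $\fd(0)=1-\delta(\bar p_2+\bar p_3)=-1/17$.
The situation $h=(\rC,2)$ is reached and has $b_h=0$, so $\partial s_Y/\partial q_h<0$.
Nevertheless, Theorem~\ref{th:main} shows that every adapting path ends in cooperation.

Third, the restriction to small $\varepsilon$ in part (iv) cannot be dropped.
Take $(T,S)=(2,-5)$, $\delta=9/10$, perfect observation, and $\bm p=(1;1,4/9,1,0)$.
This is a pcZD strategy by Appendix~\ref{app:free}, and $\Gamma>0$ because $p_0=1$.
For $\varepsilon>0$, the only unconditional cooperator is $\bm q=\bm 1$, for which Lemma~\ref{lem:fact} gives $A(p_4)=\lambda(1-4\varepsilon)$.
It is not a rest point when $\varepsilon>1/4$.

\section{Discussion}
The theorems of Chen and Zinger and of Miyagawa, Mamiya, and Ichinose guarantee cooperation under a condition on the game, and the examples of Mirani and McAvoy show that some condition is needed.
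For discounted games with $T+S<2R$ and a memory-1 learner who implements its actions correctly, we have found the exact condition, including under the observation errors of Eq.~\eqref{eq:sigma}.
A learner who sometimes cooperates and sometimes defects can always improve by a small change.
A learner who never cooperates may be trapped, because it never tests, and so never corrects, its behavior after its own cooperation.
The sign of $\Gamma$ tells whether the best opportunity offered by $X$ is worth taking even when this untested behavior is as unfavorable as possible.
Certain cooperation by $X$ in the first round is always such an opportunity.

Two directions remain open.
First, when $T+S<2P$ and the learner makes implementation errors, we have treated only small error rates with $\Gamma>0$.
Second, our proof uses the assumption that $X$ misperceives C and D equally often.
It would be useful to know which unequal rates still allow only the two destinations found here.

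\appendix
\section{Factorization of $A$}\label{app:fact}
We prove Lemma~\ref{lem:fact}.
Let $L=I-\delta M$, and let $\bm e_i$ be the unit vectors.
Since
\begin{align*}
\bm V=V_4\bm 1+(V_2-V_4)\bm x+A(1)\bm e_1+A(0)\bm e_3,
\end{align*}
the equation $L\bm V=\bm S_Y$ is a linear system for these four coefficients.
Its matrix $[L\bm 1,L\bm x,L\bm e_1,L\bm e_3]$ has determinant $\det L>0$, because $\det[\bm 1,\bm x,\bm e_1,\bm e_3]=1$.

The linear forms $\bm f\mapsto\det[\bm 1,\bm S_X,\bm S_Y,\bm f]$ and $(T-S)\ell$ both vanish on $\bm 1,\bm S_X,\bm S_Y$, and both take the nonzero value $-(T-S)$ on $\bm e_3$.
They are therefore equal.
We have $L\bm 1=(1-\delta)\bm 1$ and $L\bm x=\bm x-\delta\bar{\bm p}$.
By Eq.~\eqref{eq:ZD}, the latter is $-\phi\bm S_X$ plus a combination of $\bm 1$ and $\bm S_Y$.
Hence,
\begin{align*}
\det[L\bm 1,L\bm x,\bm S_Y,\bm f]=-(1-\delta)\phi(T-S)\ell(\bm f).
\end{align*}
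Cramer's rule gives
\begin{align*}
A(1)=-\lambda\ell(L\bm e_3)=\lambda[1+\delta\ell(M\bm e_3)],\qquad
A(0)=\lambda\ell(L\bm e_1)=\lambda[\theta-\delta\ell(M\bm e_1)].
\end{align*}
By the definition of $M$,
\begin{align*}
\delta(\hat\mu M\bm e_1-\mu M\bm e_3)=(1-2\varepsilon)\bm H(\mu)+\varepsilon\delta(\bar{\bm p}-\mu\bm 1).
\end{align*}
Therefore, $A(\mu)/\lambda=\mu+\theta\hat\mu-(1-2\varepsilon)\ell(\bm H)-\varepsilon(\theta-1)$.
Substituting $\ell(\bm H)=\mu+\theta\hat\mu-\fd(\mu)$ gives the lemma.

\section{The criterion without errors}\label{app:free}
We first prove Corollary~\ref{cor:free}.
Without errors, the situation following state $i$ has $b_h=p_i$.
The strategy $\bm q=\bm 0$ always visits state 4, and it visits state 2 unless $p_0=p_4=0$.
This gives the stated value of $m$.
If $\theta>0$, both $\Gamma$ and $\Gamma_0$ are positive.
If $\theta\le0$, then $c_\rC=-\theta(p_1-m)$ and $c_\rD=p_3-m$ give
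\begin{align*}
\Gamma=\Gamma_0+\delta\theta(m-p_1)^+.
\end{align*}
Thus, $\Gamma=\Gamma_0$ when $m\le p_1$.
When $m>p_1$, we have $\hat m+\delta(m-p_1)\le\hat p_1\le k$, and Eq.~\eqref{eq:lin1} gives
\begin{align*}
\Gamma_0\ge\Gamma\ge m-\delta(m-p_3)^++\theta k\ge(m-\delta p_2)+\bigl(1-\delta\max(m,p_3)\bigr)>0.
\end{align*}
Hence, $\Gamma$ and $\Gamma_0$ always have the same sign, and Theorem~\ref{th:main}(ii) applies.

For Corollary~\ref{cor:delta}, let $\theta\le0$ and put $z=(1-\delta)(1-\theta)/\delta$.
We have $0<z<1$, because $\delta>\delta_c$ implies $(1-\delta)(1-\theta)<-(1-\delta)S<\delta$.
For every $p_0\in[0,1]$, substitution shows that $\bm p=(p_0;1,z,1,0)$ satisfies Eq.~\eqref{eq:ZD} with
\begin{align*}
\phi=\frac{\delta+(1-\delta)S}{T-S}>0,\qquad \chi=1+\frac{1-\delta}{\phi},\qquad \kappa=p_0.
\end{align*}
The choice $p_0=0$ gives an Extortion strategy.
Every Extortion strategy has $\Gamma_0=\theta\le0$.

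For any pcZD strategy, Eq.~\eqref{eq:lin1} and $k\ge1-\delta$ give $p_2+p_3\ge1+z$.
Hence, $p_2,p_3\ge z$.
Apart from Extortion, we therefore have $m\ge z$ and $\Gamma_0\ge z+\theta\hat z$, with equality for $\bm p=(z;1,z,1,0)$.
Since $\delta(z+\theta\hat z)=(1-\delta)(1-\theta)^2+\delta\theta$, this lower bound is positive exactly when Eq.~\eqref{eq:dstar} holds.
The inequality saying that the threshold is at least $4/5$ reduces to $(1+\theta)^2\ge0$.

\section{Termination of gradient ascent}\label{app:ga}
We prove Corollary~\ref{cor:ga}.
The ideas of improvement at every learning rate and of finite termination are known for fully observed Markov decision processes \cite{Liu}.
We give the argument in full because some situations may be unreached here.

Let $F$ be the update map in Eq.~\eqref{eq:ga}.
It is continuous, and its fixed points are the rest points.
We first show that $\bm q'=F(\bm q)\ne\bm q$ implies $s_Y'>s_Y$.
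For $\nu\le1/\Lambda$, the inequality $\nabla s_Y\cdot(\bm q'-\bm q)\ge\|\bm q'-\bm q\|^2/\nu$ gives
\begin{align*}
s_Y'-s_Y\ge(1/\nu-\Lambda/2)\|\bm q'-\bm q\|^2>0.
\end{align*}
Without errors, $b_h$ does not depend on $Y$'s strategy.
By Eq.~\eqref{eq:grad}, every term of Eq.~\eqref{eq:diff} is then nonnegative for any $\nu>0$, and it is positive if $w_h'>0$ and $q_h'\ne q_h$.
If the sum is zero, the two strategies agree on the situations reached by $\bm q'$, and so they generate the same play.
The partial derivatives at $\bm q$ vanish in all other situations, and hence $\bm q'=\bm q$.

The sequence $s_Y(\bm q^n)$ is thus nondecreasing and convergent.
Any accumulation point $\bm q$ satisfies $s_Y(F(\bm q))=s_Y(\bm q)$ and is a rest point.
If $\Gamma>0$, it is an unconditional cooperator.
By Lemma~\ref{lem:best}, one update from any sufficiently close strategy sets all coordinates in $\mathcal R_\rC$ to 1.
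Some iterate is therefore an unconditional cooperator, which is a global maximum and hence a fixed point.

If $\Gamma<0$, the partial derivatives for $h\in\mathcal R_\rD$ are negative in a neighborhood of $\bm q^\dagger$.
One update from any strategy sufficiently close to $\bm q^\dagger$ sets these coordinates to zero and, by continuity, stays in that neighborhood.
The resulting unconditional defector is a rest point, so the iteration stops there.

\end{document}
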